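# A Short Proof of Identifiability for Phase Locked Matrix Factorization With Indecomposable Amplitudes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Almeida, Vigário, and Bioucas-Dias stated that a noiseless real mixture of $N$ perfectly synchronous sources has only one phase locked factorization, up to permutation, scaling, and rotation. Their assumptions are that the mixing matrix and the nonnegative amplitude matrix have rank $N$ and that the source phases are distinct modulo $\pi$. As printed, this statement is false, and we give a $2\times2$ counterexample. We prove it under one further assumption: the amplitude matrix is indecomposable, meaning that its columns cannot be divided into two nonempty groups with independent spans. The proof takes a single matrix equation, conjugates it, and then takes its absolute value. The added assumption holds for almost every amplitude matrix when there are more samples than sources. For strictly positive amplitudes, it is necessary as well as sufficient.**

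***Index Terms*—Blind source separation, identifiability, indecomposability, matrix factorization, phase-locking.**

## I. Introduction

Blind source separation (BSS) asks for a collection of signals to be recovered from mixtures of them. In the linear and instantaneous setting, the data form a matrix $Y=MS$, and neither the mixing matrix $M$ nor the source matrix $S$ is given. A matrix has many factorizations, so a BSS model must restrict the factors. The model is called identifiable when its restrictions leave only harmless ambiguities.

Independent component analysis obtains identifiability from the statistical independence of non-Gaussian sources [1]. Separation of synchronous sources (SSS) works with strongly dependent sources instead: they are complex signals whose phase differences do not change over time.

Earlier work on SSS examined which real mixtures preserve perfect synchrony [2], and listed the ambiguities of the phase locked matrix factorization (PLMF) model [3]. The main theoretical statement on PLMF is the global identifiability theorem of Almeida, Vigário, and Bioucas-Dias [4, Th. 4], according to which there are no other ambiguities under rank and phase assumptions. Their argument, the only one we know for that theorem, has three parts. It determines the common oscillation up to rotation and signs, finds the other factors from an eigendecomposition, and then merges the two results.

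That theorem cannot be proved exactly as printed, because it has counterexamples. What is missing is a condition on the amplitudes, called indecomposability. We add this condition and prove the entire conclusion, for any number of sources, sensors, and samples, with zero amplitudes allowed. We also show that the first part of the argument in [4] has a false conclusion whenever the condition fails. If the amplitudes are moreover strictly positive, identifiability itself fails.

Two ingredients come from elsewhere. Indecomposability is Whitney's nonseparability of a matroid [5]. Its use to force a diagonal matrix to be scalar (Lemma 1 below) is known in blind calibration, from Nguyen, Liu, and Do [6] and from Li, Lee, and Bresler [7, Sec. 3]. Pairing data with their complex conjugate is a standard device for strictly noncircular sources (see, e.g., [8]). Our contributions are the correction of the PLMF statement and the short proof obtained from these ideas. None of the cited results is assumed in the proofs.

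Section II sets up the model and states the lemma. Section III contains the counterexample, the identifiability theorem, and its converse for positive amplitudes. Section IV compares the proofs, and Section V concludes. The proofs are in the appendices.

## II. Background

### A. Model

Fix the numbers of sources $N$, sensors $P$, and samples $T$. We write $D_x$ for the diagonal matrix with diagonal $x$. The symbols $\overline X$ and $|X|$ denote the entrywise conjugate and the entrywise absolute value of a matrix $X$.

A *factorization* of $Y\in\mathbb C^{P\times T}$ is a quadruple $(M,z,A,f)$ with

$$Y=M D_z A D_f. \tag{1}$$

Here $M\in\mathbb R^{P\times N}$ is normalized by $\max_{j,k}|m_{jk}|=1$, the amplitude matrix $A\in\mathbb R^{N\times T}$ is nonnegative, and all entries of $z\in\mathbb C^N$ and $f\in\mathbb C^T$ have absolute value 1. Source $j$ at time $t$ is $z_ja_{jt}f_t$, so $z$ holds the phase lags and $f$ is the common oscillation.

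We call a factorization *regular* if it meets the assumptions of [4, Th. 4]:

1. $M$ and $A$ have rank $N$.
2. The phases of the entries of $z$ are distinct modulo $\pi$, that is, $z_1^2,\dots,z_N^2$ are distinct.

### B. Indeterminacies

One may reorder the sources, rescale each by a nonzero real number, or move a constant phase from $z$ to $f$. These are the permutation, scaling, and rotation indeterminacies of [4, Sec. II-E].

To write them out, recall that a square matrix is *monomial* if it has exactly one nonzero entry in each row and each column. Two factorizations $(M_1,z_1,A_1,f_1)$ and $(M_2,z_2,A_2,f_2)$ are *equivalent* if there are a real monomial matrix $C$ and a complex number $\mu$ with $|\mu|=1$ such that

$$M_1=M_2C,\qquad A_2=|C|A_1,\qquad f_2=\mu f_1,\qquad CD_{z_1}=\mu D_{z_2}|C|. \tag{2}$$

The matrix $C$ performs the permutation and scaling, and $\mu$ performs the rotation. The last equation says that $z_2$ is $z_1$ permuted and rotated, with a change of sign for each source whose scale factor is negative.

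### C. Indecomposable Amplitudes

A matrix is *decomposable* if its columns can be partitioned into two nonempty groups whose spans meet only in $0$. Otherwise it is *indecomposable*.

This is a mild requirement. Suppose that $T>N$ and that any $N$ columns of $A$ are linearly independent. Groups of sizes $p$ and $T-p$ then have spans whose dimensions add up to $\min(p,N)+\min(T-p,N)>N$, so the spans intersect nontrivially. Hence, for $T>N$, Lebesgue-almost every amplitude matrix is indecomposable.

The condition enters the proof only through the following known fact [6], [7].

*Lemma 1:* Let $A\in\mathbb R^{N\times T}$ be indecomposable and of rank $N$. Suppose that $XA=X'AD$, where $X,X'\in\mathbb C^{N\times N}$, $X'$ is invertible, and $D\in\mathbb C^{T\times T}$ is diagonal. Then $D=\lambda I$ and $X=\lambda X'$ for some $\lambda\in\mathbb C$.

*Proof:* Given in Appendix A. ■

## III. Identifiability

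### A. Counterexample to the Printed Statement

In our terminology, [4, Th. 4] asserts that any two regular factorizations of the same data are equivalent. Take $N=P=T=2$ and, for $0\le b<1$, put

$$Y=\begin{bmatrix}1&2\mathrm i\\-2\mathrm i&1\end{bmatrix},\qquad M_b=\begin{bmatrix}1&b\\b&1\end{bmatrix}.$$

Write $u=1+2b\mathrm i=|u|e^{\mathrm i\alpha}$ and $v=-b+2\mathrm i=|v|e^{\mathrm i\beta}$. Direct multiplication gives

$$(1-b^2)M_b^{-1}Y=\begin{bmatrix}u&v\\\bar v&\bar u\end{bmatrix}
=\begin{bmatrix}1&0\\0&e^{-\mathrm i(\alpha+\beta)}\end{bmatrix}
\begin{bmatrix}|u|&|v|\\ |v|&|u|\end{bmatrix}
\begin{bmatrix}e^{\mathrm i\alpha}&0\\0&e^{\mathrm i\beta}\end{bmatrix}. \tag{3}$$

Dividing the middle factor by $1-b^2$ yields a factorization of $Y$ with mixing matrix $M_b$ and strictly positive amplitudes. It is regular:

1. $\det M_b=1-b^2\ne0$ and $|v|^2-|u|^2=3(1-b^2)\neq0$, so both ranks equal 2.
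2. $\operatorname{Im}(uv)=2(1-b^2)\ne0$, so $\alpha+\beta$ is not a multiple of $\pi$.

However, $M_0=I$, whereas $M_b$ is not monomial for $b>0$. The factorizations for $b=0$ and for $b>0$ are therefore not equivalent, and even the mixing matrix is undetermined. Repeating columns gives a counterexample for every $T\ge2$.

The gap in [4] is in Appendix B of that paper, immediately after its equation (37). The argument there infers that two phase factors agree up to sign because certain vectors become real after multiplication by a complex matrix $H_0$. But $H_0$ can multiply two linearly independent vectors by different phases.

### B. Global Identifiability

Indecomposability restores the whole conclusion. It is needed for only one of the two factorizations, and the other need not be assumed regular.

*Theorem 1 (Global identifiability):* Let $(M_1,z_1,A_1,f_1)$ be a regular factorization of $Y$ with $A_1$ indecomposable. Then every factorization $(M_2,z_2,A_2,f_2)$ of $Y$ with $N$ sources is equivalent to it.

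*Proof:* Given in Appendix B. ■

The proof reduces the two factorizations to one equation $GA_1=A_2D$, with $D$ diagonal. Because the amplitudes are real, conjugating this equation shows that $G$ is proportional to $\overline G$, and the distinct phase lags then make $G$ monomial. Because the amplitudes are nonnegative, taking absolute values shows that $G$ is proportional to $|G|$, which is the desired equivalence.

### C. Necessity of Indecomposability

The next result shows how little room there is to weaken the added assumption. It plays no part in the proof of Theorem 1.

*Theorem 2 (Necessity):* Let $(M,z,A,f)$ be a regular factorization of $Y$ with $A$ decomposable.

1. One can write $Y=HAD_{f'}$, where $H\in\mathbb C^{P\times N}$ has rank $N$, all $|f'_t|=1$, and $(f'_t/f_t)^2$ is not constant in $t$.
2. If all entries of $A$ are positive, then $Y$ has a regular factorization with positive amplitudes that is not equivalent to $(M,z,A,f)$.

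*Proof:* Given in Appendix C. ■

The quasi-identifiability theorem [4, Th. 2], on which the original argument rests, asserts that $(f'_t/f_t)^2$ must be constant. By part 1, Theorem 1 therefore covers every regular factorization for which that assertion is true.

By part 2 and Theorem 1, *a regular factorization with strictly positive amplitudes is unique up to equivalence if and only if its amplitude matrix is indecomposable.* In particular, such a factorization is never unique when $T=N\ge2$, and it is unique for almost every $A$ when $T\ge N+1$.

## IV. Discussion

The argument of [4, Apps. B–D] mirrors the two stages of the PLMF algorithm, with a separate identifiability theorem for each. Its second stage rotates the lags away from the imaginary axis, rescales them to have real part 1, separates real and imaginary parts, eliminates an amplitude matrix, and compares two eigendecompositions. A third argument joins the stages.

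The proof of Theorem 1 needs neither intermediate theorem and none of those manipulations. The permutation is read directly from the entries of $G$, and rectangular mixing matrices require no separate treatment. Apart from elementary facts about rank, the only outside input is that eigenspaces for different eigenvalues are independent.

We do not classify the individual factorizations whose amplitude matrix is decomposable and also has zero entries. Even with zeros allowed, however, no weaker condition on the row space of $A$ can replace indecomposability. Indeed, let $A$ be nonnegative, decomposable, and of rank $N$. If $A$ has a zero column, the corresponding entry of $f$ is arbitrary. If it has none, add the sum of all its rows to each row. This invertible row operation gives a positive decomposable matrix with the same row space, to which part 2 of Theorem 2 applies.

Like [4, Th. 4], these results concern noiseless data and perfect synchrony. They do not address the convergence of a separation algorithm.

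## V. Conclusion

The global identifiability statement for PLMF requires an assumption beyond full rank and distinct phase lags modulo $\pi$. Indecomposability of the amplitude matrix suffices, and for strictly positive amplitudes it is exactly what is required. With it, the theorem follows from one matrix equation and two applications of an elementary lemma.

## Appendix A: Proof of Lemma 1

Let $d_t$ be the $t$th diagonal entry of $D$. Column $t$ of $A$ lies in $\ker\big((X')^{-1}X-d_tI\big)$, and these kernels are independent for different values of $d_t$. So the span of the columns with $d_t=d_1$ meets the span of the remaining columns only in $0$. By indecomposability there are no remaining columns, and $D=d_1I$. Then $(X-d_1X')A=0$, and $X=d_1X'$ because $A$ has rank $N$. ■

## Appendix B: Proof of Theorem 1

The first factorization shows that $Y$ has rank $N$, so $M_2$ and $A_2$ have rank $N$ too. Let $M_2^\dagger$ be a real left inverse of $M_2$, and set

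$$C=M_2^\dagger M_1,\qquad G=D_{z_2}^{-1}CD_{z_1},\qquad D=D_{f_2}D_{f_1}^{-1}.$$

Note that $C$ is real and $|G|=|C|$. Multiplying the two expressions for $Y$ by $D_{z_2}^{-1}M_2^\dagger$ on the left and by $D_{f_1}^{-1}$ on the right gives

$$GA_1=A_2D. \tag{4}$$

The right side has rank $N$, so $G$ is invertible.

*Conjugation.* The conjugate of (4) is $\overline GA_1=A_2D^{-1}$. Thus $GA_1=\overline GA_1D^2$, and Lemma 1 gives $G=\lambda\overline G$. Every nonzero entry $g_{jk}=c_{jk}z_{1,k}/z_{2,j}$ therefore satisfies

$$\lambda=g_{jk}/\overline{g_{jk}}=z_{1,k}^2/z_{2,j}^2.$$

The numbers $z_{1,k}^2$ are distinct, so each row of $G$ has at most one nonzero entry. Being invertible, $G$ is monomial, and so is $C$.

*Absolute values.* Since $G$ is monomial and $A_1,A_2$ are nonnegative, the entrywise absolute value of (4) is $|G|A_1=A_2$. Thus $GA_1=|G|A_1D$ with $|G|$ invertible, and Lemma 1 gives $D=\mu I$ and $G=\mu|G|$. Here $|\mu|=1$ by the definition of $D$.

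The identities $A_2=|G|A_1$, $D=\mu I$, and $G=\mu|G|$ are the last three equations of (2). For the first, the second factorization gives $Y=M_2M_2^\dagger Y$. Substituting the first factorization and cancelling $D_{z_1}A_1D_{f_1}$, which has full row rank, yields $M_1=M_2C$. ■

## Appendix C: Proof of Theorem 2

*Part 1.* Let $J$ and its complement index two nonempty groups of columns of $A$ whose spans $U$ and $V$ meet only in $0$. As $A$ has rank $N$, we have $\mathbb R^N=U\oplus V$. Let $\Pi$ be the projection onto $U$ along $V$, and define

$$W_\varepsilon=I+(e^{\mathrm i\varepsilon}-1)\Pi .$$

This matrix has inverse $W_{-\varepsilon}$. It multiplies the columns of $A$ indexed by $J$ by $e^{\mathrm i\varepsilon}$ and fixes the others. Put $f'_t=e^{-\mathrm i\varepsilon}f_t$ for $t\in J$, and $f'_t=f_t$ otherwise. Then

$$Y=M\,(D_zW_\varepsilon)\,A\,D_{f'}. \tag{5}$$

For $0<\varepsilon<\pi$, the quantity $(f'_t/f_t)^2$ takes two different values. This proves part 1 with $H=MD_zW_\varepsilon$.

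*Part 2.* For real $N\times N$ matrices $L,R$ and $\theta\in\mathbb R^N$, consider the smooth map

$$\Psi(L,\theta,R)=L\,\operatorname{diag}(z_je^{\mathrm i\theta_j})\,R\in\mathbb C^{N\times N}.$$

It sends $(I,0,I)$ to $D_z$. Its differential at that point sends $(\dot L,\dot\theta,\dot R)$ to the matrix whose $(j,k)$ entry is

$$\begin{cases}\dot l_{jk}z_k+\dot r_{jk}z_j,& j\ne k,\\ z_j(\dot l_{jj}+\dot r_{jj}+\mathrm i\dot\theta_j),& j=k.\end{cases}$$

Different entries involve disjoint sets of real variables. Each entry can take any complex value, because $z_j$ and $z_k$ are linearly independent over $\mathbb R$ when $j\neq k$. The differential is therefore surjective. By the implicit function theorem, the image under $\Psi$ of any neighborhood of $(I,0,I)$ contains a neighborhood of $D_z$.

Choose a neighborhood of $(I,0,I)$ on which $L$ and $R$ are invertible, $RA$ is positive, and the numbers $z'_j=z_je^{\mathrm i\theta_j}$ have distinct squares. Since $W_\varepsilon\to I$ as $\varepsilon\to0$, for small $\varepsilon>0$ we have $D_zW_\varepsilon=LD_{z'}R$ at some point of this neighborhood. Equation (5) becomes

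$$Y=(ML)\,D_{z'}\,(RA)\,D_{f'}.$$

Divide $ML$ by the largest absolute value of its entries, and multiply $RA$ by the same number. The result is a regular factorization with positive amplitudes. It is not equivalent to the original one, because $f'$ is not a scalar multiple of $f$. ■
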